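# The size of a basis of a Transductive Support Vector Machine on random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized algorithms for violator spaces search for a *basis*, a minimal set of constraints with the same optimum as the whole problem. Esposito and Martin (2015) applied them to the Transductive Support Vector Machine (*TSVM*), taking the support vectors as a basis. This paper asks how large a basis is on typical data. For $n$ random unlabeled points in fixed dimension $d\ge2$, with no gap in the density between the classes, the smallest basis contains a positive fraction of the data, although the hard margin solution has at most $d+1$ unlabeled support vectors. We determine the limiting fraction exactly, as the value of a linear program. For the uniform distribution on a cube with labeled vertices it is $1-1/d$. The same theorem gives the number of points needed to approximate the margin within any fixed factor, and it covers linear and quadratic losses with large penalties.

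**Keywords:** Transduction, Support Vector Machine, Violator Spaces, Combinatorial Dimension, Epsilon-nets

## 1. Introduction

In geometric optimization, a problem with many constraints is often determined by a few of them. Clarkson's algorithm (Clarkson, 1995) finds these by solving random subproblems and reweighting the violated constraints. It works in any violator space (Gärtner, Matoušek, Rüst, and Škovroň, 2008), and it is efficient when bases are small. For the inductive *SVM* the support vectors contain a basis, which leads to fast training algorithms (Balcázar, Dai, Tanaka, and Watanabe, 2008).

In transductive learning, the hyperplane must also keep away from the unlabeled points. Esposito and Martin (2015) carried Clarkson's method over to this non convex problem. They identify a basis with the support vectors, and deduce that their algorithm *STSVM* needs only small subproblems, for instance in low dimension. However, a basis of a *TSVM* has two tasks: it must hold the optimal hyperplane in place, and it must block every competing one. The support vectors perform only the first. We ask what the second costs when the data are an ordinary random sample.

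Blocking competitors means piercing slabs, so the closest earlier work concerns $\varepsilon$-nets. General upper bounds are due to Haussler and Welzl (1987) and Komlós, Pach, and Woeginger (1992). Superlinear geometric lower bounds were found by Alon (2012) and Pach and Tardos (2013). For lines in the plane, Alon's bound was improved by Balogh and Solymosi (2018) and Balogh and Samotij (2020). Hoshen and Samotij (2026) then reached the optimal order $\varepsilon^{-1}\log\varepsilon^{-1}$, through a theorem on linear uniform hypergraphs.

These geometric lower bounds use specially constructed point sets. Here the points are independent and the leading constant is required. Moreover, the slab hypergraph is far from linear. A linear hypergraph has fewer than $n^2$ edges, while our constant comes from about $n^d$ overlapping slabs.

In this paper we determine the size of the smallest basis up to $o(n)$, in every dimension $d\ge2$. For example, for uniform points in a square with labeled corners, there are at most three unlabeled support vectors, and the smallest basis contains asymptotically half of the points. Thus the identification of bases with support vectors fails on typical inputs, and so does the complexity analysis resting on it. The main step is a sharp piercing bound that holds simultaneously for all subsets of a random sample.

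## 2. Bases and slabs

Fix $d\ge2$ and a finite labeled set $\mathcal L\subset\mathbb R^d$ which contains both labels and is strictly linearly separable. Fix a probability measure $\mu$ with bounded density and compact support. The unlabeled set $\mathcal U=\{x_1,\dots,x_n\}$ consists of independent samples from $\mu$. Let $\mathbb B$ be a closed ball of radius $\rho$ about the origin containing $\mathcal L$ and the support of $\mu$.

"With high probability" (w.h.p.) means with probability tending to one. Implicit constants never depend on $n$, and $n$ is always assumed large.

**Definition 1:** Let $\mathcal J$ be a monotone cost on the subsets of $\mathcal U$. A *basis* of $\mathcal U$ is an inclusion-minimal $S\subseteq\mathcal U$ with $\mathcal J(S)=\mathcal J(\mathcal U)$.

The combinatorial dimension of the problem is at least the size of any basis.

**Definition 2:** A *slab* of width $\operatorname{wd}(\sigma)=r>0$ is a set $\sigma=\{x:|\langle\theta,x\rangle-t|<r/2\}$ with $\|\theta\|=1$. It is *admissible* if the positive points of $\mathcal L$ satisfy $\langle\theta,x\rangle-t\ge r/2$ and the negative ones satisfy $\langle\theta,x\rangle-t\le-r/2$. We write $r(S)$ for the largest width of an admissible slab missing $S$.

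We parametrize slabs in two ways.

**The grid.** Fix a set of $O(n^d)$ pairs $(\theta,t)$ such that every function $\langle\theta,x\rangle-t$ with $|t|\le2\rho$ is within $1/n$ of one of theirs on $\mathbb B$. Slabs with these parameters are *grid slabs*. Rounding an admissible slab $\sigma$ to the grid and reducing its width by $2/n$ gives an admissible slab whose intersection with $\mathbb B$ lies in $\sigma$.

**The chart.** Fix an admissible slab $\sigma$ of width $r$ and a number $\eta\in(0,1)$. Use orthogonal coordinates $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $\sigma=\{0<z<r\}$ and $\|y\|\le\rho$ on $\mathbb B$. Choose $0<\gamma\le\eta\rho$ with $r-4\gamma\ge r/(1+\eta)$, and put

$$\Omega=\{u=(v,t):\|v\|\le\gamma/\rho,\ 2\gamma\le t\le r-2\gamma\},\qquad \ell(x,u)=z-\langle v,y\rangle-t .$$

Integrals and norms on $\Omega$ refer to the uniform probability measure $du$.

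For $\varepsilon<2\gamma$ let $T_u=\{x\in\mathbb B:|\ell(x,u)|\le\varepsilon/2\}$. The slab $\{|\ell(\cdot,u)|<\varepsilon/2\}$ is admissible. Hence $r(S)\ge\varepsilon/(1+\eta)$ whenever some $T_u$ misses $S$.

If $\Gamma\ge0$ is supported in $(-\gamma,\gamma)$, integration in $t$ gives, for $x\in\mathbb B$,

$$\int\Gamma(\ell(x,u))\,du\le\frac{1+\eta}{r}\,\mathbf 1_\sigma(x)\int_{\mathbb R}\Gamma. \tag{1}$$

We also have

$$\mu(T_u\cap T_{u'})=O(\varepsilon^2/\|u-u'\|). \tag{2}$$

This is clear if $\|u-u'\|\le2\varepsilon$. Otherwise, a common point satisfies $|\langle v-v',y\rangle+t-t'|\le\varepsilon$. This forces $\|v-v'\|\ge\|u-u'\|/(2\rho+2)$ and confines $y$ to a slab of width $2\varepsilon/\|v-v'\|$, which proves (2).

## 3. Transductive Support Vector Machines on random data

Write $f(x)=\langle\mathbf w,x\rangle+b$. Once the unknown labels are minimized out, the *TSVM* objective on $\mathcal L\cup S$ is

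$$I_S(\mathbf w,b)=\frac{\|\mathbf w\|^2}{2}+C\sum_{(x,y)\in\mathcal L}(1-yf(x))_+^p+C^*\sum_{x\in S}(1-|f(x)|)_+^p ,$$

with $p\in\{1,2\}$. The cost is $\mathcal J(S)=\min I_S$. The hard margin problem is the case $C=C^*=\infty$, where $\mathcal J(S)=2/r(S)^2$. We allow this case and, more generally, any penalties satisfying

$$\min(C,C^*)\,(\ln n/n)^2\to\infty. \tag{3}$$

The hard margin cost will turn out to have order $(n/\ln n)^2$. For $C$ of smaller order, the constant classifier $f\equiv1$ is already cheaper than that.

The absence of a gap between the classes is expressed by

$$\lambda:=\inf_{\sigma\text{ admissible}}\frac{\mu(\sigma)}{\operatorname{wd}(\sigma)}>0. \tag{4}$$

This holds, for instance, if the density is bounded below on a convex body whose interior contains a labeled point of each class. For $0\le s\le1$ consider the following linear program over measures:

$$\beta(s)=\inf\{\nu(\mathbb R^d):\ 0\le\nu\le\mu,\ \ \nu(\sigma)\ge s\lambda\operatorname{wd}(\sigma)\text{ for all admissible }\sigma\}.$$

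The function $\beta$ is convex, hence continuous on $(0,1)$. For $s>0$ we have $0<\beta(s)\le s$, since $s\mu$ is feasible.

For $\alpha\ge1$ define

$$N_n(\alpha)=\min\{|S|:S\subseteq\mathcal U,\ \mathcal J(S)\ge\mathcal J(\mathcal U)/\alpha^2\}.$$

Thus $N_n(1)$ is the size of the smallest basis. In the hard margin case, $N_n(\alpha)$ is the fewest points whose optimal margin is at most $\alpha$ times the true one.

**Theorem 3.1:** *Assume (3) and (4). For every fixed $\alpha\ge1$,*

$$\frac{N_n(\alpha)}n\longrightarrow\beta\Big(\frac{d-1}{d\,\alpha}\Big)\qquad\text{in probability.}$$

The proof is completed in Section 5. Conditions (3) and (4) are assumed until the end of that section.

### 3.1. Analysis of the optimal solution

Put $\varepsilon_0=d\ln n/(\lambda n)$. The first two observations follow standard arguments for maximal spacings (compare Janson, 1987).

**Observation 1:** *W.h.p. every slab of width $r\ge\varepsilon_0$ contains $O(nr)$ points of $\mathcal U$.*

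*Proof.* By the Chernoff bound and a union bound, every grid slab of width $2\varepsilon_0$ contains $O(\ln n)$ points. Within $\mathbb B$, a slab of width $r$ is covered by $O(r/\varepsilon_0)$ of these. $\square$

**Observation 2:** *$r(\mathcal U)/\varepsilon_0\to1$ in probability.*

*Proof.* Fix $\eta\in(0,1)$. An admissible grid slab of width $(1+\eta)\varepsilon_0$ is empty with probability at most $n^{-d(1+\eta)}$. Hence w.h.p. $r(\mathcal U)\le(1+\eta)\varepsilon_0+2/n$.

For the other direction, take an admissible $\sigma$ with $\mu(\sigma)\le(1+\eta)\lambda\operatorname{wd}(\sigma)$. Use its chart with $\varepsilon=(1+\eta)^{-4}\varepsilon_0$. By (1) and Markov's inequality, $\mu(T_u)\le(1+\eta)^3\lambda\varepsilon$ on a set of $u$ of measure at least $\eta/2$. This set contains $n^{d-o(1)}$ parameters at mutual distances at least $\varepsilon\ln^2n$.

Each corresponding $T_u$ is empty with probability at least $n^{-d/(1+\eta)-o(1)}$, so the expected number of empty ones tends to infinity. By (2), the probability that two given ones are empty exceeds the product of their probabilities by a factor of at most $e^{O(1/\ln n)}$. By Chebyshev's inequality one of them is empty w.h.p., and then $r(\mathcal U)\ge(1+\eta)^{-5}\varepsilon_0$. $\square$

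**Observation 3:** *There is a sequence $\omega=\omega_n\to0$ such that w.h.p. the following holds for every $S\subseteq\mathcal U$ and every minimizer $(\mathbf w,b)$ of $I_S$. The core $\{|f|<1-\omega\}$ is an admissible slab missing $S$, and*

$$(1-\omega)^2\frac2{r(S)^2}\le\frac{\|\mathbf w\|^2}2\le\mathcal J(S)\le\frac2{r(S)^2}. \tag{5}$$

*Proof.* The last inequality comes from the hard margin solution. W.h.p. it gives $\mathcal J(S)\le\mathcal J(\mathcal U)\le8/\varepsilon_0^2$. Every slack is then at most

$$\omega=\big(8\varepsilon_0^{-2}/\min(C,C^*)\big)^{1/p},$$

which tends to zero by (3). This proves the statement about the core. The width of the core is $2(1-\omega)/\|\mathbf w\|\le r(S)$, which gives the first inequality. $\square$

Together, the three observations show that w.h.p. the optimal solution has $O(\ln n)$ support vectors. In the hard margin case it has at most $d+1$ unlabeled ones, since almost surely no $d+2$ sample points lie on the boundary of a slab.

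## 4. Piercing slabs with random points

The lower bound in Theorem 3.1 rests on the following statement.

**Proposition 4.1:** *Fix an admissible slab $\sigma$ and constants $c,g>0$ with $cg<d-1$. W.h.p. every $S\subseteq\mathcal U$ with $|S\cap\sigma|\le g\operatorname{wd}(\sigma)\,n$ satisfies $r(S)\ge c\ln n/n$.*

We will count empty slabs with weights, chosen so that a fresh random point has almost no effect on the count. A counterexample will yield a set in which at least half of the points have a noticeable effect. We then show that a random sample contains no such set. The weights resemble the multiplicative martingales used for random coverings (Kahane, 1985).

Choose $\eta\in(0,1)$ with $(1+\eta)^4cg\le d-1-\eta$. Take the chart of $\sigma$ and set

$$\varepsilon=(1+\eta)\frac{c\ln n}n,\qquad\kappa=\frac\eta{10d},\qquad\delta=n^{\kappa-1},\qquad M=n^{d-1-\eta}.$$

It suffices to show that each such $S$ misses some $T_u$.

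We need a bounded function $\psi$, compactly supported in $[1,\infty)$, with

$$\int\psi=1,\qquad\int|\psi|\le1+\eta,\qquad\int t^j\psi(t)\,dt=0\quad(1\le j\le d).$$

One choice is $\psi=\sum_{i=0}^dc_i\Lambda^{-i}\mathbf 1_{[\Lambda^i,2\Lambda^i]}$, where $\sum_ic_iX^i=\prod_{j=1}^d\frac{X-\Lambda^j}{1-\Lambda^j}$ and $\Lambda$ is large. Indeed, its $j$-th moment is a multiple of $\sum_ic_i\Lambda^{ij}=0$, and $\sum_i|c_i|\to1$ as $\Lambda\to\infty$.

Define

$$\chi=\mathbf 1_{[-\varepsilon/2,\varepsilon/2]},\qquad\varphi=\chi*\big(\delta^{-1}\psi(\cdot/\delta)\big),\qquad a=\varphi-\chi .$$

The function $\varphi$ is supported in $[\delta/2,O(\delta)]$, away from the support of $\chi$. It is $O(1/\delta)$-Lipschitz, and

$$\|\varphi\|_\infty=O(\varepsilon/\delta)=O(n^{-\kappa}\ln n),\qquad\int|\varphi|\le(1+\eta)\varepsilon.$$

We identify subsets of $\mathcal U$ with subsets of $[n]$. Write $a_i(u)=a(\ell(x_i,u))$, and define $\varphi_i$ and $\chi_i$ likewise. For $B\subseteq[n]$ put

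$$W_B=\prod_{i\in B}(1+a_i),\qquad\Phi_B=\sum_{i\in B}|\varphi_i|,\qquad h_B^*=\min(1,Me^{-\Phi_B}).$$

Then $0\le W_B\le e^{\Phi_B}$, and $W_B(u)=0$ whenever $B$ meets $T_u$. The factor $h_B^*$ keeps $h_B^*W_B$ at most $M$.

The proof of the proposition needs five lemmas. The first is a form of the classical smoothing property of the Radon transform (Natterer, 1986).

**Lemma 4.2:** *For bounded $F$ on $\Omega$, let $\mathcal TF(x)=\int F(u)\,a(\ell(x,u))\,du$. Then*

$$\int|\mathcal TF|^2d\mu=O(\varepsilon^2\delta^{d-1})\,\|F\|_2^2.$$

*Proof.* We have $\hat a(\zeta)=\hat\chi(\zeta)(\hat\psi(\delta\zeta)-1)$. The vanishing moments give $|\hat a(\zeta)|=O(\varepsilon\min(1,|\delta\zeta|^{d+1}))$. In particular $|\hat a(\zeta)|^2=O(\varepsilon^2|\delta\zeta|^{d-1})$.

Extend $F$ by zero. Up to a constant, the Fourier transform of $\mathcal TF(y,\cdot)$ is $\hat a(\zeta)\hat F(\zeta y,\zeta)$. By Plancherel's theorem and the substitution $y'=\zeta y$, the integral $\int_{\mathbb R^d}|\mathcal TF|^2$ is a constant times

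$$\iint|\hat a(\zeta)|^2\,|\zeta|^{1-d}\,|\hat F(y',\zeta)|^2\,dy'\,d\zeta=O(\varepsilon^2\delta^{d-1})\|F\|_2^2.$$

The lemma follows because $\mu$ has bounded density. $\square$

**Lemma 4.3:** *There are constants $K$ and $k$ such that w.h.p.*

$$\Phi_{[n]}\le K\ln n\ \text{ on }\Omega,\qquad\int\prod_{i\in Q}|a_i|\le K\delta^d\ \text{ whenever }|Q|=k+1. \tag{6}$$

*Proof.* The first bound follows from Observation 1.

For the second, put $k_1=\lceil3d/\kappa\rceil$. We claim that w.h.p. no $u,u'\in\Omega$ with $\|u-u'\|\ge\delta$ have $k_1$ sample points in $T_u\cap T_{u'}$. To see this, round $u,u'$ to a $1/n$-net and double $\varepsilon$. By (2), the probability of failure is at most $O(n^{2d})\cdot O(n\varepsilon^2/\delta)^{k_1}=o(1)$.

Take $k+1=2k_1$ and expand $\prod_{i\in Q}(\chi_i+|\varphi_i|)$. A term with at least $k_1$ factors $\chi_i$ is at most $1$ and is supported on a set of diameter at most $\delta$. Every other term has at least $k_1$ factors $|\varphi_i|$, so it is at most $n^{-3d+o(1)}$. $\square$

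Call the sample *regular* if (6) holds. The next lemma describes $h_B^*$ using few points, like the fingerprints of the container method (Balogh, Morris, and Samotij, 2015; Saxton and Thomason, 2015). Put

$$q=n^{-\kappa/2},\qquad h_A=\min(1,Me^{-\Phi_A/q}).$$

**Lemma 4.4:** *In a regular sample, every $B\subseteq[n]$ has a subset $A$ with $|A|\le2q|B|$ and $|\ln(h_A/h_B^*)|\le n^{-\kappa/8}$ on $\Omega$.*

*Proof.* Put each element of $B$ in $A$ independently with probability $q$. For fixed $u$, the sum $\Phi_A(u)/q$ has mean $\Phi_B(u)$. Its summands and its variance are at most $n^{-\kappa/2+o(1)}$. By Bernstein's inequality, a deviation of $\frac12n^{-\kappa/8}$ has probability at most $\exp(-n^{\kappa/4-o(1)})$.

The Lipschitz constants in $u$ are polynomial in $n$. A union bound over a net of polynomial size therefore gives $\|\Phi_A/q-\Phi_B\|_\infty\le n^{-\kappa/8}$ with probability $1-o(1)$. The size bound holds with probability at least $1/2$. $\square$

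We call $A$ a *fingerprint* of $B$. A *wide slab* is a grid slab of width $K'\delta$. The constant $K'$ is chosen so that, for each $u\in\Omega$, the set $\{x\in\mathbb B:\varphi(\ell(x,u))\ne0\}$ lies in one wide slab.

**Definition 3:** Let $A,B\subseteq[n]$, with $m=|B|\ge1$ and $|A|\le m/\ln n$. Put

$$Z(B')=\int h_AW_{B'},\qquad\bar Z=\max\Big(1,\max_{B'\subseteq B}Z(B')\Big),\qquad D_i=Z(B)-Z(B\setminus i).$$

The pair $(A,B)$ is an *obstruction* if:

- **(i)** $h_Ae^{\Phi_B}\le2M$ on $\Omega$;
- **(ii)** at least $m/2$ indices $i\in B$ have $|D_i|\ge\Delta:=\bar Z/(m\ln^2n)$;
- **(iii)** the points of $B$ are covered by at most $mn^{-\kappa}\ln^4n$ wide slabs.

**Lemma 4.5:** *W.h.p. the sample is regular and has no obstruction.*

*Proof.* Suppose a regular sample has an obstruction, and write $h=h_A$. We will find a constant fraction of the points of $B$ in a set of small measure determined by the other points. A union bound then shows that this is unlikely.

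*Step 1: random deletion.* Let $\tau=\min(1/4,\kappa/(8K))$. For $j\in B$ take independent variables $\xi_j$, equal to $0$ with probability $\tau$ and to $1/(1-\tau)$ otherwise. They have mean $1$ and variance at most $1$. In Steps 1–3 the sample is fixed and probabilities refer to $\xi$.

Where $\chi_j=1$, the quantity $|1+\xi_ja_j|$ is at most $1$ and has mean $2\tau$. Elsewhere it equals $1+\xi_j\varphi_j\le e^{(1+2\tau)|\varphi_j|}$. By (i) and (6),

$$h\prod_{j\in B'}|1+\xi_ja_j|\le Mn^\kappa\qquad\text{for all }B'\subseteq B. \tag{7}$$

Put $G_j=\mathbb E|1+\xi_ja_j|+\tau|a_j|$. This equals $3\tau$ where $\chi_j=1$, and $1+\varphi_j+\tau|\varphi_j|$ elsewhere. In both cases

$$G_j\le\big(1+(1-3\tau)a_j\big)e^{8\tau|\varphi_j|}.$$

The integral $\int h\prod_{j\in B}(1+(1-3\tau)a_j)$ is the mean of $Z(B')$ when $B'$ keeps each element of $B$ with probability $1-3\tau$. Hence

$$\int h\prod_{j\in B}G_j\le n^\kappa\bar Z. \tag{8}$$

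*Step 2: many points keep their effect.* For $i\in B$ let

$$X_i=\int h\,a_i\prod_{j\in B\setminus i}(1+\xi_ja_j).$$

This has mean $D_i$ and does not depend on $\xi_i$. Expand it as a multilinear polynomial in the centered variables $\xi_j-1$. Write $X_i=X_i^{\rm lo}+X_i^{\rm hi}$, where the two parts collect the degrees less than $k$ and at least $k$.

Distinct monomials are orthogonal and the variances are at most $1$. This gives the Efron–Stein type inequality

$$\mathbb E(X_i^{\rm hi})^2\le\sum_{Q\subseteq B\setminus i,\ |Q|=k}\mathbb E(\partial_QX_i)^2,$$

where

$$\partial_QX_i=\int h\prod_{j\in Q\cup i}a_j\prod_{j\in B\setminus(Q\cup i)}(1+\xi_ja_j).$$

By (6) and (7), $|\partial_QX_i|\le KMn^\kappa\delta^d$. Expanding the product in (8) and keeping the terms with exactly $k+1$ factors $\tau|a_j|$ gives

$$\sum_i\sum_Q\mathbb E|\partial_QX_i|\le(k+1)\tau^{-k-1}n^\kappa\bar Z.$$

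Since $(d+2)\kappa\le\eta/5$, these two bounds yield

$$\sum_i\mathbb E(X_i^{\rm hi})^2=O(M\delta^dn^{2\kappa}\bar Z)\le n^{-1-\eta/2}\bar Z.$$

On the other hand $m\Delta^2\ge\bar Z/(n\ln^4n)$. By Markov's inequality,

$$\sum_i\Pr\big(|X_i^{\rm hi}|>\Delta/4\big)\le16\,m\,n^{-\eta/2}\ln^4n. \tag{9}$$

For the low degree part we use hypercontractivity (O'Donnell, 2014, Chapter 10), in the following form. If $P$ is a multilinear polynomial of degree at most $k$ in independent two-valued variables, each value having probability at least $\tau$, then $\mathbb EP^4\le(9/\tau)^k(\mathbb EP^2)^2$.

For an index satisfying (ii) we have $\mathbb E(X_i^{\rm lo})^2\ge D_i^2\ge\Delta^2$. The Paley–Zygmund inequality then gives

$$\Pr\big(|X_i^{\rm lo}|\ge\Delta/2\big)\ge\tfrac12(\tau/9)^k. \tag{10}$$

Define

$$H=\{i\in B:\xi_i=0\},\qquad J=\{i\in H\setminus A:|X_i|\ge\Delta/4\},\qquad c_0=\tfrac{\tau}{10}(\tau/9)^k.$$

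By (9), (10), the bound on $|A|$, and the independence of $X_i$ and $\xi_i$, we have $\mathbb E|J|\ge2c_0m$. Since $|J|\le m$, it follows that $|J|\ge c_0m$ with probability at least $c_0$.

*Step 3: these points lie in a small set.* Let $F=h\prod_{j\in B}(1+\xi_ja_j)$. By (8), $\mathbb E\|F\|_1\le n^\kappa\bar Z$. We can therefore fix an outcome of $\xi$ with

$$|J|\ge c_0m,\qquad\|F\|_1\le2n^\kappa\bar Z/c_0.$$

By (7), $\|F\|_2^2=O(Mn^{2\kappa}\bar Z)$.

For $i\in J$ we have $\xi_i=0$, so $\mathcal TF(x_i)=X_i$. As $\bar Z\ge1$, this gives $|\mathcal TF(x_i)|^2\ge\bar Z/(16m^2\ln^4n)$. Hence $x_i$ belongs to

$$Y=\Big\{x:|\mathcal TF(x)|^2>\frac{\|F\|_2^2}{m^2Mn^{3\kappa}}\Big\}.$$

Whatever the function $F$ is, Lemma 4.2 and Markov's inequality give

$$\mu(Y)=O(\varepsilon^2\delta^{d-1}m^2Mn^{3\kappa})\le\frac mn\,n^{-\eta/2}.$$

Given the index sets $A,B,H$, the function $F$ depends only on the points indexed by $A\cup(B\setminus H)$. The same holds for $Y$, and none of these indices is in $J$.

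*Step 4: union bound.* Now let the sample be random. Fix $m$, index sets $A,B,H,J$ as above, and a union $V$ of at most $mn^{-\kappa}\ln^4n$ wide slabs. Then $\mu(V)\le(m/n)\ln^5n$.

Consider the event that $x_i\in V$ for all $i\in B\setminus J$ and $x_i\in Y$ for all $i\in J$. Conditioning on the points outside $J$ bounds its probability by

$$\Big(\frac mn\ln^5n\Big)^m\,n^{-\eta c_0m/2}.$$

There are at most $(en/m)^m$ choices of $B$ and $4^m$ choices of $(H,J)$. Each of $A$ and $V$ is specified by at most $m/\ln n$ items from a list of polynomial length, so together they have $e^{O(m)}$ choices. The probability of a regular sample with an obstruction is therefore at most

$$\sum_{m\ge1}\big(O(\ln^5n)\,n^{-\eta c_0/2}\big)^m=o(1).$$

Together with Lemma 4.3, this proves the lemma. $\square$

The rest of the argument is deterministic. We first show that the weighted count is never large.

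**Lemma 4.6:** *In a regular sample without obstructions, $Z^*(B):=\int h_B^*W_B\le6$ for all $B\subseteq[n]$.*

*Proof.* Suppose not. Choose a nonempty $B$ maximizing $Z^*(B)/|B|^{1/\ln n}$, and put $m=|B|$. The denominator lies in $[1,e]$, so $Z^*(B)>2$. In particular $m\ge2$. By maximality, and since $Z^*(\emptyset)=1$, we have $Z^*(B')\le Z^*(B)$ for all $B'\subseteq B$.

Since $h_B^*\le h_{B\setminus i}^*$, maximality also gives, for every $i\in B$,

$$D_i^*:=\int h_B^*W_{B\setminus i}\,a_i\ \ge\ Z^*(B)-Z^*(B\setminus i)\ \ge\ \frac{Z^*(B)}{m\ln n}. \tag{11}$$

As $D_i^*>0$, the integral of $\chi_i$ against $h_B^*W_{B\setminus i}$ is at most that of $|\varphi_i|$. Also $W_{B\setminus i}|\varphi_i|\le2W_B|\varphi_i|$. Therefore

$$D_i^*\le\int h_B^*W_{B\setminus i}|a_i|\le4\int h_B^*W_B|\varphi_i|. \tag{12}$$

Let $A$ be a fingerprint of $B$. We check that $(A,B)$ is an obstruction. The bound on $|A|$ is clear. From $h_A\le2h_B^*$ we obtain (i) and $\bar Z\le2Z^*(B)$.

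By Lemma 4.4, (12) and (6),

$$\sum_{i\in B}|D_i-D_i^*|=O(n^{-\kappa/8}\ln n)\,Z^*(B).$$

Comparing with (11), at least half of the indices have $D_i\ge Z^*(B)/(2m\ln n)$. This gives (ii).

For (iii), draw $u$ with density $h_B^*W_B/Z^*(B)$. By (11) and (12), the mean of $|\varphi_i(u)|$ is at least $1/(4m\ln n)$. Hence $\varphi_i(u)\ne0$ with probability at least a constant times $n^\kappa/(m\ln^2n)$. With positive probability, $O(mn^{-\kappa}\ln^3n)$ independent draws include such a $u$ for every $i\in B$. The corresponding wide slabs cover $B$.

Thus $(A,B)$ is an obstruction, a contradiction. $\square$

We can now show that the weighted count does not vanish on the sets in Proposition 4.1.

*Proof of Proposition 4.1.* Take a regular sample without obstructions. Suppose that $S$ satisfies the size condition and meets every $T_u$.

By (1),

$$\int\Phi_S\le(1+\eta)^3cg\ln n\le\frac{\ln M}{1+\eta}.$$

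By Markov's inequality, $h_S^*=1$ on a set of measure at least $\eta/2$. Let $A$ be a fingerprint of $S$ and put $Z(B)=\int h_AW_B$. Then

$$Z(\emptyset)\ge\eta/4,\qquad Z(S)=0.$$

For every $B\subseteq S$ we have $h_A\le2h_S^*\le2h_B^*$. So (i) holds for every such $B$, and $Z(B)\le12$ by Lemma 4.6.

Choose $B\subseteq S$ minimizing $Z(B)+\eta|B|/(8n)$, and put $m=|B|$. Comparison with $S$ gives $Z(B)\le\eta/8$. Comparison with $B\setminus i$ gives $D_i\le-\eta/(8n)$ for every $i\in B$.

Since $W_B\ge1-\sum_{i\in B}|a_i|$, inequality (1) yields

$$\eta/8\le Z(\emptyset)-Z(B)\le\sum_{i\in B}\int|a_i|=O(m\varepsilon).$$

Thus $m$ is at least a constant times $n/\ln n$. It follows that $|A|\le2qn\le m/\ln n$, and that (ii) holds because $\bar Z\le12$. Condition (iii) holds because $O(1/\delta)=O(n^{1-\kappa})$ wide slabs cover all of $\mathbb B$.

Hence $(A,B)$ is an obstruction, a contradiction. Lemma 4.5 completes the proof. $\square$

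## 5. The size of a basis

We now prove Theorem 3.1. Put $s=(d-1)/(d\alpha)$ and fix $\eta>0$. We work on the events of Observations 1–3.

### 5.1. Construction of a small subset

The construction follows the usual scheme for covering problems: sample at random, then repair what was missed.

Fix $s'\in(s,1)$ and $\alpha'<\alpha$ with $s'\alpha'>1-1/d$. Take $\nu$ feasible for $\beta(s')$, with mass at most $\beta(s')+\eta$.

1. Put each $x_i$ in $S_0$ independently, with probability $\frac{d\nu}{d\mu}(x_i)$.
2. Call an admissible grid slab of width $\alpha'\varepsilon_0$ a *hole* if it misses $S_0$.
3. Obtain $S$ from $S_0$ by adding all points of $\mathcal U$ within distance $\alpha\varepsilon_0$ of the central hyperplane of a hole.

The expected number of holes is $O(n^{d-ds'\alpha'})$, and this exponent is less than $1$. Each hole adds $O(\ln n)$ points by Observation 1. So w.h.p. $|S|\le(\beta(s')+2\eta)n$.

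Suppose that $\mathcal J(S)<\mathcal J(\mathcal U)/\alpha^2$, and let $(\mathbf w,b)$ minimize $I_S$. By (5) and Observation 2, its core has width at least $(\alpha-o(1))\varepsilon_0$. The core is therefore a union of parallel slabs of width $\alpha'\varepsilon_0+2/n$, and each of them rounds to a hole. Consequently, every point of $\mathcal U$ within distance $\varepsilon_0/4$ of the core belongs to $S$.

The core misses $S$, so it also misses $\mathcal U$, and its width is at most $r(\mathcal U)$. The whole margin $\{|f|<1\}$ then lies within $o(\varepsilon_0)$ of the core. Hence all sample points in the margin belong to $S$, and

$$I_{\mathcal U}(\mathbf w,b)=I_S(\mathbf w,b)=\mathcal J(S)<\mathcal J(\mathcal U),$$

which is impossible. We conclude that w.h.p. $N_n(\alpha)\le(\beta(s')+2\eta)n$.

### 5.2. Lower bound and complexity of STSVM

Now fix $s'\in(0,s)$. We work in the weakly compact space of measures of mass at most $1$ on $\mathbb B$. The set

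$$\mathcal K=\{\nu:0\le\nu\le\mu,\ \nu(\mathbb B)\le\beta(s')-\eta\}$$

is compact. By the definition of $\beta$, and since $\mu$ vanishes on hyperplanes, $\mathcal K$ is covered by the open sets

$$O_\sigma=\{\nu:\nu(\bar\sigma)<s'\lambda\operatorname{wd}(\sigma)\},\qquad\sigma\text{ admissible}.$$

Choose a finite subcover.

Almost surely, for all large $n$, every $S\subseteq\mathcal U$ with $|S|\le(\beta(s')-\eta)n$ has its measure $\nu_S=|S\cap\cdot\,|/n$ in a member of this subcover. Otherwise a subsequence of exceptions would converge to a measure outside their union. That limit would lie in $\mathcal K$, because $\nu_S\le\nu_{\mathcal U}$ and $\nu_{\mathcal U}\to\mu$ weakly, a contradiction.

Since $s'<s$, we can choose $c$ with

$$\frac{\alpha d}\lambda<c<\frac{d-1}{s'\lambda}.$$

Apply Proposition 4.1, with $g=s'\lambda$, to each slab of the subcover. W.h.p. every $S$ as above has $r(S)\ge(c\lambda/d)\,\varepsilon_0$, where $c\lambda/d>\alpha$. By (5) and Observation 2, $\mathcal J(S)<\mathcal J(\mathcal U)/\alpha^2$.

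Hence w.h.p. $N_n(\alpha)>(\beta(s')-\eta)n$. Letting $s'\to s$ and $\eta\to0$ in both bounds proves Theorem 3.1. $\square$

**Corollary 5.1:** *Assume (3) and (4), and fix $\beta_0<\beta(1-1/d)$. W.h.p. there is no $\mathcal R\subseteq\mathcal U$ with $|\mathcal R|\le\beta_0n$ for which a minimizer of $I_{\mathcal R}$ also minimizes $I_{\mathcal U}$.*

*Proof.* By (5), a common minimizer gives $\mathcal J(\mathcal R)\ge\|\mathbf w\|^2/2\ge(1-\omega)^2\mathcal J(\mathcal U)$. So $|\mathcal R|\ge N_n(\alpha)$ for any fixed $\alpha>1$. Take $\alpha$ close to $1$ and apply Theorem 3.1. $\square$

*STSVM* returns the optimal hyperplane of one of its subproblems. With at most $\beta_0n$ unlabeled points per subproblem, it therefore w.h.p. never returns the optimum, whatever the weights and the number of rounds.

This is a limitation of solving subproblems on small subsets. In fixed dimension the problem itself can be solved in polynomial time by enumerating the linearly separable labelings (Karnin, Liberty, Lovett, Schwartz, and Weinstein, 2012).

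## 6. Examples

**The cube.** Let $\mu$ be uniform on $[0,1]^d$, and label the vertices by their last coordinate. An admissible slab of width $r$ meets every vertical segment joining the bottom and top faces in length at least $r$. Equality holds for horizontal slabs, so $\lambda=1$.

The slab $\{0<z<1\}$ is admissible, which forces $\beta(s)\ge s$. Hence $\beta(s)=s$, and

$$\frac{N_n(\alpha)}n\longrightarrow\frac1\alpha\Big(1-\frac1d\Big).$$

The smallest basis contains asymptotically half of the data in the plane and two thirds in space. By Observation 2, a uniform sample of $n/\alpha$ points already approximates the margin within a factor $\alpha+o(1)$. So the best possible selection of points improves on blind sampling by exactly the factor $1-1/d$.

**Separated classes.** When the classes are separated by a gap, as in the two moons experiment of Esposito and Martin (2015), bases can be small. For the linear kernel this is easy to make precise.

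**Observation 4:** *Consider the hard margin problem, and suppose that there is a unique widest admissible slab missing the support of $\mu$. Then there is a constant $N$ such that almost surely $N_n(1)\le N$ for all large $n$.*

*Proof.* Let $E$ be the support, $f^*$ the decision function of that slab, and $\mathcal J^*$ its cost.

There is an $\eta>0$ with the following property: if $S_0\subseteq E$ is $\eta$-dense in $E$, then every solution feasible for $S_0$ with cost at most $\mathcal J^*$ has the sign of $f^*$ on $E$. Otherwise, by compactness, exceptions with $\eta\to0$ would converge to a solution feasible for $E$ with cost at most $\mathcal J^*$. This limit must be $f^*$. Since $|f^*|\ge1$ on $E$, the signs would eventually agree, a contradiction.

Almost surely, $\mathcal U$ eventually contains such an $S_0$, of size bounded by a covering number of $E$. Label $\mathcal U$ by the sign of $f^*$, and let $\mathcal J_1\ge\mathcal J(\mathcal U)$ be the cost of the resulting inductive *SVM*. By Helly's theorem in $\mathbb R^{d+1}$, some set $S_1$ of at most $d+2$ of these points has, together with $\mathcal L$, the same inductive cost.

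An optimal solution for $S_0\cup S_1$ costs at most $\mathcal J^*$, so it uses the labels of $f^*$. Hence $\mathcal J(S_0\cup S_1)\ge\mathcal J_1\ge\mathcal J(\mathcal U)$. $\square$

## 7. Conclusions and Future Work

The number of support vectors does not govern the size of a basis of a *TSVM*. With at most $d+1$ unlabeled support vectors in both cases, the smallest basis is bounded when the distribution has a unique widest gap, and has $(\beta(1-1/d)+o(1))n$ points under the no-gap condition (4).

The results concern the linear kernel, fixed dimension and large penalties. Two cases left open are densities that vanish on a separating hyperplane without leaving a gap, and bounded penalties combined with a constraint balancing the classes. For kernels with finitely many features, the proof suggests that $1-1/d$ should become $1-1/D$, where $D$ is the number of parameters of the decision boundary. Proving this would require analogues of (2) and Lemma 4.2 for curved boundaries.
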